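# A Short Proof of Stable Recovery for Side-Information-Aided Subspace Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Side-information-aided simultaneous subspace pursuit (SI-SSP) recovers a signal matrix whose column blocks have at most $s$ nonzero rows each. Xiao, Wang and Lin gave a restricted isometry condition under which the recovery is stable. In this paper, we derive their theorem, with three misprints corrected, from two inequalities of a few lines each. The same two inequalities handle both selection and pruning, and the noise is carried inside a single potential. The argument needs only $\delta_{3s}^2<1/(2+2(1+\omega)^2)$, where $\omega\ge0$ is the side-information weight, and this is weaker than the original condition. For $\omega=0$, it also raises the sufficient bound on $\delta_{3s}$ for subspace pursuit from $0.4859$ to $0.5298$.**

***Index Terms*—Subspace pursuit, multiple measurement vectors, restricted isometry property, side information.**

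## I. Introduction

A multi-coset sampler acquires a multi-band signal below the Nyquist rate, and reconstruction from its samples is a multiple measurement vectors (MMV) problem [1]. To lower the joint sparsity, Xiao, Wang and Lin [2] split this problem into column blocks. Their algorithm, SI-SSP, runs subspace pursuit (SP) [3] on each block and favors the indices found in the other blocks, which serve as side information (SI). Their main recovery result [2, Theorem 3] says that, under the restricted isometry property (RIP), the error decays geometrically to the noise level.

The RIP analysis of SP began with Dai and Milenkovic [3]. The sufficient condition was relaxed to $\delta_{3s}<0.325$ in [4]. Song, Xia and Liu [5], building on Foucart's approach [6], reached $\delta_{3s}<0.4859$, the best bound for SP that we know of. Their proof is the closest earlier work, and the proof sketched in [2] runs parallel to it. Both treat selection and pruning in separate lemmas, pass repeatedly between the estimation error and the energy missed by the support, and recombine the noise terms with an auxiliary scalar inequality. A later paper [7] studies a variant with a different pruning rule.

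In this paper, we give a shorter, self-contained proof of the theorem of [2], after correcting the three misprints noted in Sections II and III. It rests on two ideas.

- **One least-squares inequality:** A least-squares fit estimates the signal on its support, and its residual correlation estimates the signal off the support. The two errors are disjoint parts of one matrix. A single use of the RIP therefore bounds both, and a single exchange argument then covers selection and pruning alike.
- **One potential:** We add a multiple of the noise energy to the missed signal energy. Each step of the algorithm then satisfies a linear inequality in this quantity. There are no cross terms to recombine, and the bounds for the blocks simply add.

Tracking the missed energy goes back to [3]. The exchange argument is Foucart's [6], [8], with weights inserted. Taken separately, the two halves of our least-squares inequality are close to [5, Lemma 5] and to the known RIP of projected matrices [9]. What we add is their joint form with the noise absorbed, and the short recursion that results.

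## II. Preliminaries

For a matrix $\mathbf U$, we write $\mathbf U_{j,:}$ for its $j$th row, $\mathrm{supp}(\mathbf U)$ for the index set of its nonzero rows, and $\|\mathbf U\|$ for its Frobenius norm. The matrix $[\mathbf U]_S$ agrees with $\mathbf U$ on the rows in $S$ and is zero elsewhere. The complement of $S$ in $\{1,\dots,L\}$ is $S^c$.

Let $\mathbf A\in\mathbb C^{p\times L}$ and $1\le s\le L$. The column-partitioned MMV model is

$$\mathbf Y_i=\mathbf A\mathbf X_i+\mathbf E_i,\qquad |\mathrm{supp}(\mathbf X_i)|\le s,\qquad i=1,\dots,r, \tag{1}$$

with signal $\mathbf X=[\mathbf X_1,\dots,\mathbf X_r]$ and noise $\mathbf E=[\mathbf E_1,\dots,\mathbf E_r]$.

The *fit of $\mathbf Y_i$ on $S$* minimizes $\|\mathbf Y_i-\mathbf A\mathbf\Theta\|$ subject to $\mathrm{supp}(\mathbf\Theta)\subseteq S$. Given weights $w_1,\dots,w_L$, a *top set* of $\mathbf U$ consists of $s$ indices $j$ with the largest scores $w_j\|\mathbf U_{j,:}\|$, ties being broken arbitrarily. In these terms, SI-SSP with parameter $\omega\ge0$ reads as follows.

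> **Algorithm 1: SI-SSP [2]**
>
> **Initialize** $S_i^0=\emptyset$ and $\mathbf X_i^0=\mathbf 0$. For $k=1,2,\dots$ and each block $i$:
>
> 1. **Weight:** put $\Lambda_i^k=\bigcup_{l\ne i}S_l^{k-1}$. Let $w_j=1+\omega$ for $j\in\Lambda_i^k$ and $w_j=1$ otherwise.
> 2. **Select** a top set $\Delta$ of $\mathbf A^H(\mathbf Y_i-\mathbf A\mathbf X_i^{k-1})$.
> 3. **Merge** $\tilde S_i^k=S_i^{k-1}\cup\Delta$, and let $\tilde{\mathbf X}_i^k$ be the fit of $\mathbf Y_i$ on $\tilde S_i^k$.
> 4. **Prune** to a top set $S_i^k\subseteq\tilde S_i^k$ of $\tilde{\mathbf X}_i^k$.
> 5. **Estimate** $\mathbf X_i^k$ as the fit of $\mathbf Y_i$ on $S_i^k$.
>
> The $k$th iterate is $\mathbf X^k=[\mathbf X_1^k,\dots,\mathbf X_r^k]$.

The listing in [2] has two misprints. First, its loop test is reversed. We omit the test, since the theorem concerns the iterates. Second, it forms the residual from $\tilde{\mathbf X}_i^k$ instead of $\mathbf X_i^k$. We use $\mathbf X_i^k$, in agreement with the analysis in [2, Eq. (11)], the reduction to simultaneous SP in [2, Remark 1], and the later listing in [7].

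**Definition 1.** *The restricted isometry constant $\delta_t$ of $\mathbf A$ is the least $\delta\ge0$ such that $(1-\delta)\|\mathbf x\|^2\le\|\mathbf A\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$ for all $\mathbf x\in\mathbb C^L$ with at most $t$ nonzero entries.*

Write $\delta=\delta_{3s}$. By definition, the Gram matrix of at most $3s$ columns of $\mathbf A$ has its eigenvalues in $[1-\delta,1+\delta]$. Hence, if $|\Omega|\le3s$ and $\mathrm{supp}(\mathbf H)\subseteq\Omega$, then for every $\mathbf E$,

$$\big\|[(\mathbf I-\mathbf A^H\mathbf A)\mathbf H]_\Omega\big\|\le\delta\|\mathbf H\|,\qquad \big\|[\mathbf A^H\mathbf E]_\Omega\big\|\le\sqrt{1+\delta}\,\|\mathbf E\|. \tag{2}$$

## III. The Recovery Guarantee

The result to be proved is the following.

**Theorem 1** ([2, Theorem 3])**.** *In model (1), let $\eta=\min_{i,j}\|(\mathbf X_i)_{j,:}\|/\|\mathbf X_i\|$. With minima taken over all blocks and iterations of Algorithm 1, let*

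$$s_2=\min_{i,k}\big|\Lambda_i^k\cap\mathrm{supp}(\mathbf X_i)\cap\tilde S_i^k\big|,\qquad s_3=\min_{i,k}\big|\Lambda_i^k\cap\mathrm{supp}(\mathbf X_i)\cap\tilde S_i^k\setminus S_i^k\big|.$$

*Put $\nu_1=\frac{1+\omega}{1+\eta\omega\sqrt{s_2}}$ and $\nu_2=\frac{1+\omega}{1+\eta\omega\sqrt{s_3}}$, and suppose that*

$$\delta_{3s}\le\sqrt{\frac{\nu_1\sqrt{\nu_1^2+4\nu_2^2}-\nu_1^2-1}{4\nu_1^2\nu_2^2-2\nu_1^2-1}}. \tag{3}$$

*Then there are $\rho\in(0,1)$ and $\tau>0$, depending only on $\delta_{3s}$, $\nu_1$ and $\nu_2$, such that for all $k\ge0$,*

$$\|\mathbf X-\mathbf X^k\|\le\rho^k\|\mathbf X\|+\tau\|\mathbf E\|. \tag{4}$$

*If moreover $\mathbf E\neq\mathbf 0$ and $k\ge k^*:=\big\lceil\log_{1/\rho}\frac{\|\mathbf X\|}{\tau\|\mathbf E\|}\big\rceil$, then*

$$\|\mathbf X-\mathbf X^k\|\le(\tau+1)\|\mathbf E\|. \tag{5}$$

The third misprint is the base of the logarithm, which appears as $\rho$ in [2]. The property used there, $\rho^{k^*}\|\mathbf X\|\le\tau\|\mathbf E\|$, requires base $1/\rho$. It will not matter whether zero rows are included in the definition of $\eta$.

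We obtain Theorem 1 from a stronger statement.

**Theorem 2.** *In model (1), let $\nu=1+\omega$, and suppose that some $\gamma\in(\delta_{3s},1)$ satisfies*

$$\rho:=\sqrt{ab}<1,\qquad\text{where}\quad a:=\frac{1+\nu^2\gamma^2}{1-\gamma^2},\quad b:=(1+\nu^2)\gamma^2. \tag{6}$$

*Then there is $\tau>0$, depending only on $\delta_{3s}$, $\gamma$ and $\nu$, such that the iterates of Algorithm 1 obey*

$$\|\mathbf X-\mathbf X^k\|\le\max\big\{\rho^k\|\mathbf X\|,\ \tau\|\mathbf E\|\big\},\qquad k\ge0. \tag{7}$$

*This remains true if the $\Lambda_i^k$ are replaced by arbitrary index sets.*

## IV. The Proof

The first lemma says that a top set of an approximation to a sparse matrix misses little of that matrix.

**Lemma 1.** *Let $K$ be a top set of $\mathbf U$ for weights in $[1,\nu]$. If $|\mathrm{supp}(\mathbf V)|\le s$ and $\Omega\supseteq\mathrm{supp}(\mathbf V)\cup K$, then*

$$\big\|[\mathbf V]_{K^c}\big\|^2\le(1+\nu^2)\big\|[\mathbf V-\mathbf U]_\Omega\big\|^2 .$$

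*Proof:* Put $J=\mathrm{supp}(\mathbf V)$ and $\mathbf D=\mathbf V-\mathbf U$. Since $|J|\le|K|$, we can match each $j\in J\setminus K$ with its own $l\in K\setminus J$. Then $\|\mathbf U_{j,:}\|\le\nu\|\mathbf U_{l,:}\|=\nu\|\mathbf D_{l,:}\|$, so

$$\|\mathbf V_{j,:}\|^2\le\big(\|\mathbf D_{j,:}\|+\nu\|\mathbf D_{l,:}\|\big)^2\le(1+\nu^2)\big(\|\mathbf D_{j,:}\|^2+\|\mathbf D_{l,:}\|^2\big).$$

Sum over these disjoint pairs. ∎

From here through (12), we fix one block and drop its index $i$. Define the potential

$$\Phi(S):=\big\|[\mathbf X]_{S^c}\big\|^2+\lambda\|\mathbf E\|^2,\qquad \lambda:=\frac{1+\delta}{\gamma^2-\delta^2}.$$

**Lemma 2.** *Let $\hat{\mathbf X}$ be the fit of $\mathbf Y$ on $S$, and let $\mathbf C=\mathbf A^H(\mathbf Y-\mathbf A\hat{\mathbf X})$. If $\Omega\supseteq\mathrm{supp}(\mathbf X)\cup S$ and $|\Omega|\le3s$, then*

$$(1-\gamma^2)\big\|[\mathbf X]_S-\hat{\mathbf X}\big\|^2+\big\|\big[[\mathbf X]_{S^c}-\mathbf C\big]_\Omega\big\|^2\le\gamma^2\,\Phi(S). \tag{8}$$

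*Proof:* Call the two squared norms $u$ and $v$, and put $\mathbf H=\mathbf X-\hat{\mathbf X}$. The normal equations give $[\mathbf C]_S=\mathbf 0$. Thus $u$ and $v$ are the squared norms, on $S$ and on $\Omega\setminus S$ respectively, of

$$\mathbf H-\mathbf C=(\mathbf I-\mathbf A^H\mathbf A)\mathbf H-\mathbf A^H\mathbf E .$$

By (2) and the Cauchy–Schwarz inequality,

$$u+v\le\Big(\delta\|\mathbf H\|+\sqrt{\gamma^2-\delta^2}\,\sqrt\lambda\,\|\mathbf E\|\Big)^2\le\gamma^2\big(\|\mathbf H\|^2+\lambda\|\mathbf E\|^2\big)=\gamma^2\big(u+\Phi(S)\big).$$

This is (8). ∎

*Proof of Theorem 2:* The case $k=0$ is trivial. For $k\ge1$, we use both lemmas with $\Omega=\mathrm{supp}(\mathbf X)\cup\tilde S^k$, which has at most $3s$ elements.

*Selection.* Take $S=S^{k-1}$. Lemma 1 with $(\mathbf V,\mathbf U,K)=([\mathbf X]_{S^c},\mathbf C,\Delta)$ and the second term of (8) give

$$\Phi(\tilde S^k)\le b\,\Phi(S^{k-1})+\lambda\|\mathbf E\|^2. \tag{9}$$

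*Pruning.* Take $S=\tilde S^k$. Lemma 1 with $(\mathbf V,\mathbf U,K)=([\mathbf X]_S,\tilde{\mathbf X}^k,S^k)$ and the first term of (8) give

$$\Phi(S^k)=\Phi(\tilde S^k)+\big\|[\mathbf X]_{\tilde S^k\setminus S^k}\big\|^2\le\Big(1+\frac b{1-\gamma^2}\Big)\Phi(\tilde S^k)=a\,\Phi(\tilde S^k). \tag{10}$$

*Estimation.* Take $S=S^k$. The first term of (8) gives

$$\|\mathbf X-\mathbf X^k\|^2\le\big\|[\mathbf X]_{S^k}-\mathbf X^k\big\|^2+\Phi(S^k)\le\frac{\Phi(S^k)}{1-\gamma^2}. \tag{11}$$

By (9) and (10), $\Phi(S^k)\le\rho^2\Phi(S^{k-1})+a\lambda\|\mathbf E\|^2$. The first iteration prunes nothing, because $|\tilde S^1|=s$. So (9) and $1+b\le a$ give $\Phi(S^1)\le b\|\mathbf X\|^2+a\lambda\|\mathbf E\|^2$. Summing the geometric series and applying (11), we get

$$\|\mathbf X-\mathbf X^k\|^2\le\frac{b\rho^{2k-2}}{1-\gamma^2}\|\mathbf X\|^2+\frac{a\lambda\|\mathbf E\|^2}{(1-\gamma^2)(1-\rho^2)}=\theta\rho^{2k}\|\mathbf X\|^2+(1-\theta)\tau^2\|\mathbf E\|^2, \tag{12}$$

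where

$$\theta:=\frac1{1+\nu^2\gamma^2}\in(0,1),\qquad \tau^2:=\frac{a\lambda}{(1-\theta)(1-\gamma^2)(1-\rho^2)}.$$

Adding over the blocks shows that (12) holds for the full matrices. Its right-hand side is a convex combination of $\rho^{2k}\|\mathbf X\|^2$ and $\tau^2\|\mathbf E\|^2$, which proves (7). ∎

*Proof of Theorem 1:* Every $S_l^0$ is empty, so every $\Lambda_i^1$ is empty. Hence $s_2=s_3=0$ and $\nu_1=\nu_2=\nu\ge1$. Condition (3) becomes

$$\delta^2\le\frac{(\sqrt5-1)\nu^2-1}{4\nu^4-2\nu^2-1}=\frac1{1+(1+\sqrt5)\nu^2}<\frac1{2+2\nu^2}=:\gamma^2,$$

where the strict inequality holds because $(\sqrt5-1)\nu^2>1$. For this $\gamma$ we have $b=\frac12$ and $\gamma^2\le\frac14$. Therefore $a=1+\frac b{1-\gamma^2}\le\frac53$ and $\rho^2\le\frac56$, so Theorem 2 applies. Its bound (7) implies (4). It also implies (5), since $\rho^k\|\mathbf X\|\le\tau\|\mathbf E\|$ for $k\ge k^*$. ∎

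**Remark 1.** *The shorter proof also improves the threshold and the rate. For $\omega=0$, condition (6) reads $2\gamma^4+3\gamma^2<1$. Thus SP and simultaneous SP are stable whenever*

$$\delta_{3s}<\tfrac12\sqrt{\sqrt{17}-3}=0.5298\ldots,$$

*compared with $\sqrt{\sqrt5-2}\approx0.4859$ in [2], [5]. For general $\omega$, the squared rate in the proof in [2] is $2\nu^2\delta^2\big(1+(2\nu^2-1)\delta^2\big)/(1-\delta^2)^2$. The limit of $ab$ as $\gamma\downarrow\delta$ is at most $1-\delta^2$ times this value. So for $\delta>0$, a choice of $\gamma$ near $\delta$ gives a smaller rate. The rate in [2] also equals $1$ when (3) is an equality, a case that the proof above covers. We have not optimized $\tau$.*

**Remark 2.** *Since its definitions force $s_2=s_3=0$, Theorem 1 shows that SI-SSP tolerates SI, rather than that it gains from SI. Removing $k=1$ from the minima would give a different statement, which we do not consider. The values $\nu_1,\nu_2<1$ discussed in [2, Remark 1] cannot occur in either case, because $\eta^2s_3\le\eta^2s_2\le1$.*

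*If the counts are made positive by supplying SI from the first iteration on, then (3) is no longer sufficient. To see this, take $L=6$, $s=2$, $\omega=20$, no noise, and the single column $\mathbf x=\mathbf e_1+\mathbf e_2$, where the $\mathbf e_j$ are the standard basis vectors. Fix $\Lambda^k=\{1,3,4,5\}$ for all $k$, and choose $\mathbf A$ with*

$$\mathbf A^H\mathbf A=\mathbf I+\tfrac1{20}(\mathbf e_2\mathbf v^\top+\mathbf v\mathbf e_2^\top),\qquad\mathbf v=\mathbf e_3+\mathbf e_4+\mathbf e_5 .$$

*The first iteration returns $\{1,j\}$ for some $j\in\{3,4,5\}$. From any such support, index $2$ has selection score $399/400$, while the other two indices of $\{3,4,5\}$ have score $21/20$. The merged fit is then $\mathbf e_1+\mathbf v/20$, and pruning returns a support of the same form. Index $2$ is never found, so the error is always at least $1$. Yet $s_2=1$, $s_3=0$ and, over the nonzero rows, $\eta=1/\sqrt2$. The right-hand side of (3) then exceeds $0.12$, whereas $\delta_6=\sqrt3/20<0.09$.*

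## V. Conclusion

We have derived the stable recovery theorem for SI-SSP from one exchange inequality and one least-squares inequality. The proof allows arbitrary SI sets under condition (6), which is weaker than the original RIP condition. Two questions remain. Firstly, we do not know the sharp RIP threshold, even for $\omega=0$. Secondly, it would be useful to find hypotheses under which accurate SI provably relaxes the threshold. Remark 2 suggests that they should limit the wrong indices in the SI as well as count the correct ones.
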